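# Do We Need Gradients to Preserve Pairwise Monotonicity? A Square-Root Law for Attribution Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic models often rank their features: one unit of a certain feature always matters more than one unit of another. Integrated Gradients (IG) respects such rankings, but it needs derivatives and can magnify a small change in the model without bound. The baseline Shapley value has neither defect, but it does not respect the rankings. Can one method do both? We answer this question for linear, complete methods that preserve individual and strong pairwise monotonicity on average. If the features exceed their baselines by $x_1\ge\dots\ge x_m>0$, the smallest possible magnification is $\sqrt{x_2/x_m}$, up to a factor depending only on $m$. It is attained by a method that explains every bounded measurable model. The lower bound also characterizes IG without scale invariance. Finally, finitely many model evaluations suffice exactly when all ratios $x_i/x_j$ are rational. For two features, the optimal order of evaluations is achieved by tiling a rectangle with squares.

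## 1 Introduction

In regulated applications such as credit scoring, a model is expected to agree with domain knowledge, and so is its explanation. A typical piece of knowledge is strong pairwise monotonicity: a payment that is ninety days late is always worse than one that is thirty days late. Chen [2] proposed the corresponding axiom for explanations, average strong pairwise monotonicity (ASPM), under which the more serious feature receives the larger attribution per unit. That paper shows that Integrated Gradients (IG) [15] preserves ASPM and that the baseline Shapley value (BShap) [14] does not. Since IG relies on derivatives, it closes by calling for a Shapley-type method that preserves ASPM.

Derivatives matter even for smooth models. Two models whose predictions differ by at most $\varepsilon$ everywhere have BShap attributions within $2\varepsilon$, while their IG attributions can be arbitrarily far apart. This leads to our question. **Can strong pairwise monotonicity be preserved by explanations that depend stably on the model's predictions? If so, how stable can they be, and how many predictions do they need?**

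The closest earlier work is in cost sharing, where IG is known as the Aumann–Shapley method. Friedman and Moulin [5] characterize it by proportional pricing of perfect substitutes, which ASPM implies, together with scale invariance. Young [16] characterizes it by comparing marginal costs across different cost functions. Lundstrom and Razaviyayn [10] carry both results over to attribution. ASPM only compares features within one model and in fixed units, so these results do not say how much freedom it leaves.

Without differentiability, Haimanko [6] extends Aumann–Shapley prices to piecewise linear costs and to a class of convex costs. The discrete Aumann–Shapley method [11, 13], which is also the basis of the grid explanations in [1], uses no derivatives and preserves ASPM. However, it requires all feature values to be multiples of a common unit, and it tends to IG as that unit shrinks. We know of no earlier stable ASPM method for general real-valued features, and of no earlier lower bound.

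Let $x_1\ge\dots\ge x_m>0$ be the differences between the explained point and the baseline. We consider linear, complete methods that preserve ASPM and average individual monotonicity. Our contributions are as follows.

1. One feature near its baseline forces every such method to be near IG, even if the model ignores that feature. Consequently, IG is the only such method that is unaffected by unused features (Theorem 3.2, Corollary 3.3).
2. Every such method magnifies some change in the model by a factor of at least $\frac16\sqrt{x_2/x_m}$. We construct a method that attains this bound, up to a factor depending only on $m$, for arbitrary real $x_i$ (Theorems 3.4 and 3.5). This is our main result.
3. A method using finitely many predictions exists if and only if all ratios $x_i/x_j$ are rational. For two features with $x_1/x_2=a/b$ in lowest terms, the least number of predictions is $\Theta(a/b+\log a)$ (Theorems 3.11 and 3.12).

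Section 2 introduces the methods and axioms. Section 3 states and proves the results. Section 4 gives worked examples, and Section 5 concludes.

## 2 Preliminaries

We translate the baseline to $\mathbf 0$ and fix an explicand $\mathbf x$ with $x_1\ge\dots\ge x_m>0$ and $m\geq 2$. A general input is written $\mathbf y$. Models are defined on a compact hyperrectangle $\Omega$ containing the box $B=[\mathbf 0,\mathbf x]$. Unless stated otherwise, they are restrictions of smooth functions on $\mathbb R^m$. We write $\mathbf e_i$ for the unit vectors and $\partial_i$ for the partial derivatives.

### 2.1 Attribution

An attribution method at $\mathbf x$ assigns a vector $\mathbf A(f)\in\mathbb R^m$ to each model $f$. We call $p_i(f)=A_i(f)/x_i$ the *unit attribution* of feature $i$.

**Integrated Gradients** is given by
$$\mathrm{IG}_i(f)=x_i\int_0^1\partial_if(t\mathbf x)\,dt .$$

**BShap** is the Shapley value of the game $v(S)=f(\sum_{i\in S}x_i\mathbf e_i)$.

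**The discrete Aumann–Shapley method** [11, 13] applies when $x_i=n_id$ for integers $n_i$. Feature $i$ is split into $n_i$ players, each of whom adds $d\mathbf e_i$ to the input. The feature receives the sum of their Shapley values.

### 2.2 Axioms

A method is *linear* if $\mathbf A$ is a linear map. It is *complete* if $\sum_iA_i(f)=f(\mathbf x)-f(\mathbf 0)$. We measure its stability as follows.

**Definition 2.1 (Amplification).** The amplification $K_i(\mathbf A)\in[0,\infty]$ is the least $K$ such that
$$|A_i(f)-A_i(g)|\le K\sup_\Omega|f-g|\quad\text{for all models } f,g.$$

**Example 2.2.** BShap has $K_i=2$. IG has $K_i=\infty$, since for $j\neq i$ the model $f=\sin(\omega(y_i/x_i-y_j/x_j))$ has $\mathrm{IG}_i(f)=\omega$.

### 2.3 Individual and pairwise monotonicity

A model is *individually monotonic* in $y_i$ if it is nondecreasing in $y_i$. It is *strongly monotonic in $y_i$ over $y_j$* if it is individually monotonic in both and nondecreasing in the direction $\mathbf e_i-\mathbf e_j$. For smooth models this means $\partial_if\ge\partial_jf\ge0$. The next two axioms are from [2].

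**Definition 2.3 (AIM and ASPM).** A method preserves *average individual monotonicity* (AIM) if $p_i(f)\ge0$ whenever $f$ is individually monotonic in $y_i$. It preserves *ASPM* if $p_i(f)\ge p_j(f)$ whenever $f$ is strongly monotonic in $y_i$ over $y_j$.

**Definition 2.4 (Admissible method).** A method is *admissible* if it is linear, is complete, and preserves AIM and ASPM.

We do not impose demand monotonicity, which is incompatible with proportional pricing of perfect substitutes for additive methods satisfying the dummy axiom [5].

## 3 Preserving Monotonicity without Gradients

### 3.1 Closeness to Integrated Gradients

Part (a) of the first lemma is a standard representation (compare [5, 9]). Part (b) is the only consequence of ASPM that our lower bounds use.

**Lemma 3.1.** *Let $\mathbf A$ be admissible.*

*(a) There are probability measures $\nu_i$ on $B$ with $p_i(f)=\int\partial_if\,d\nu_i$. Under $\nu_i$, the coordinate $y_i$ is uniform on $[0,x_i]$.*

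*(b) For $i\ne k$, there is a coupling of $\mathbf Y\sim\nu_i$ and $\mathbf Y'\sim\nu_k$ with $Y_i+Y_k=Y_i'+Y_k'$ and $Y_l=Y'_l$ for all $l\ne i,k$. In particular, $|Y_i-Y_i'|\le x_k$.*

*Proof.* (a) Applying AIM to $\pm f$ shows that $p_i(f)=0$ when $\partial_if=0$. Hence $p_i(f)$ is a positive linear functional of $\partial_if$. Every smooth function is of the form $\partial_if$, so the Riesz theorem gives a measure $\nu_i$ on $\Omega$.

For $f=\varphi(y_i)$, completeness gives $x_i\int\varphi'(y_i)\,d\nu_i=\varphi(x_i)-\varphi(0)$. Thus $\nu_i$ is a probability measure under which $y_i$ is uniform on $[0,x_i]$.

For $j\ne i$, take $f=y_i\varphi(y_j)$, where $\varphi\ge0$ vanishes exactly on $[0,x_j]$. Then $A_l(f)=0$ for all $l\neq i$, and $f(\mathbf x)=f(\mathbf 0)$. Completeness gives $\int\varphi(y_j)\,d\nu_i=0$. Hence $\nu_i$ is supported on $B$.

(b) Let $g$ be a polynomial in $y_i+y_k$ and the remaining coordinates, and add a constant so that $g\ge0$ on $\Omega$. An antiderivative $f$ of $g$ in the variable $y_i+y_k$ satisfies $\partial_if=\partial_kf=g$. ASPM in both directions gives $\int g\,d\nu_i=\int g\,d\nu_k$. So the vector $(y_i+y_k,(y_l)_{l\ne i,k})$ has the same law under both measures. Sample this vector first, and then sample $\mathbf Y$ and $\mathbf Y'$ conditionally on it. Finally, $|Y_i-Y_i'|=|Y_k-Y_k'|\le x_k$. ∎

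By part (b), the measure $\nu_m$ of the smallest feature is close to all the others. The next proof shows that completeness then confines them to a neighborhood of the straight path.

**Theorem 3.2.** *Let $\mathbf A$ be admissible, let $i\neq j$, and put $\delta_{ij}=x_m/\min(x_i,x_j)$. Then*
$$\int\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2d\nu_i\le9\delta_{ij}.\tag{1}$$
*Consequently, for every model $f$,*
$$|A_i(f)-\mathrm{IG}_i(f)|\le3\sum_{j\ne i}\sqrt{\delta_{ij}}\;x_ix_j\sup_B|\partial_i\partial_jf|.\tag{2}$$

*Proof.* If $\delta_{ij}=1$, then (1) is trivial. Otherwise $m\notin\{i,j\}$. Put $u=y_i/x_i$ and $w=y_j/x_j$, and consider the model
$$F(u,w)=\tfrac12(1-u-w)(u-w)^2 .$$
It satisfies
$$F_u+F_w=-(u-w)^2,\qquad F_{uu}=1-3u+w,\qquad F_{ww}=1-3w+u .$$
Both second derivatives are bounded by $2$ in absolute value on $[0,1]^2$. Since $F(1,1)=F(0,0)$, completeness gives
$$\int F_u\,d\nu_i+\int F_w\,d\nu_j=0 .$$

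By Lemma 3.1(b), replacing $\nu_i$ by $\nu_m$ changes the first integral by at most $2x_m/x_i$. Replacing $\nu_j$ by $\nu_m$ changes the second by at most $2x_m/x_j$. Therefore $\int(u-w)^2d\nu_m\le4\delta_{ij}$. Using the coupling once more,
$$\|u-w\|_{L^2(\nu_i)}\le2\sqrt{\delta_{ij}}+\delta_{ij}\le3\sqrt{\delta_{ij}} .$$
This proves (1).

Since $u$ is uniform under $\nu_i$, we have
$$A_i(f)-\mathrm{IG}_i(f)=x_i\int\big[\partial_if(\mathbf y)-\partial_if(u\mathbf x)\big]\,d\nu_i .$$
The points $\mathbf y$ and $u\mathbf x$ agree in coordinate $i$ and differ by $x_j|y_j/x_j-u|$ in coordinate $j$. The mean value theorem, Cauchy–Schwarz and (1) give (2). ∎

A method is *independent of unused features* if appending a feature that the model ignores, with any positive value, leaves the other attributions unchanged. This is the analogue of the "null player out" property [4]. Both IG and BShap have it.

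**Corollary 3.3.** *Suppose a method is defined for every number $m$ of features and every explicand in $(0,1]^m$, with $\Omega=[0,1]^m$. It is linear, complete, independent of unused features and preserves ASPM if and only if it is IG.*

*Proof.* IG preserves ASPM by [2], and it clearly has the other three properties.

Conversely, an appended unused feature receives zero by completeness. A model that is individually monotonic in $y_i$ is strongly monotonic in $y_i$ over that feature, so ASPM implies AIM. The method is therefore admissible at every explicand. Now append an unused feature with value $h$, apply (2), and let $h\to0$. ∎

### 3.2 Unavoidable Amplification

Put
$$\kappa_i=\frac{\min(x_i,x_2)}{x_m}.$$

**Theorem 3.4.** *Every admissible method has $K_i(\mathbf A)\ge\frac16\sqrt{\kappa_i}$ for every $i$.*

*Proof.* Take $j=1$ if $i\ge2$, and $j=2$ if $i=1$. Then $\delta_{ij}=1/\kappa_i$. Let $z=y_i/x_i-y_j/x_j$, $\omega=\sqrt{\kappa_i}/3$ and $f=\sin(\omega z)$. By (1),
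$$A_i(f)=\omega\int\cos(\omega z)\,d\nu_i\ge\omega\Big(1-\frac{9\omega^2}{2\kappa_i}\Big)=\frac{\sqrt{\kappa_i}}6 .\qquad∎$$

Restricting attention to monotonic models does not help. Let $f_0=\sum_l(m+1-l)y_l$. For small $\varepsilon$, the models $f_0$ and $f_0+\varepsilon f$ are both strongly monotonic in every feature over the next, and this pair exhibits the same amplification.

### 3.3 A Method with Optimal Amplification

The lower bound can be attained for all features at once, with no arithmetic condition on $\mathbf x$.

**Theorem 3.5.** *For every $\mathbf x$, there is an admissible method with $K_i(\mathbf A)\le C_m\sqrt{\kappa_i}$ for every $i$. Here $C_m=O(m^3\log m)$ depends only on $m$.*

The construction has three steps. First, we average IG over a tube of paths whose shape preserves ASPM. This removes the derivatives everywhere except at the two tips of the tube. Second, we replace the tips by random jumps. Third, we cancel the displacement caused by the jumps, using wider tubes to absorb the negative terms that the cancellation creates.

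Rescaling all features by one common factor changes neither admissibility nor amplification. **In this subsection we assume $x_m=1$.** We put $\mathbf e_0=\mathbf 0$, $\partial_0=0$ and
$$|\mathbf y|_{\mathbf x}^2=\sum_i y_i^2/x_i .$$
Test functions are smooth and compactly supported, and $\|f\|$ is the supremum norm. For a signed measure $\sigma$, its total variation norm is $|\sigma|$. Convolution is denoted by $*$, and $\delta_{\mathbf y}$ is the point mass at $\mathbf y$.

**Definition 3.6 (Transfer).** Let $\alpha,\beta$ be compactly supported probability measures. Consider a family $P=(P_{ij})_{0\le i<j\le m}$ of compactly supported finite signed measures, and put $p_0=0$ and $p_j(f)=\int\partial_jf\,dP_{0j}$. We call $P$ a *transfer from $\alpha$ to $\beta$* if, for all test functions and all $i<j$,
$$\sum_jx_jp_j(f)=\int f\,d\beta-\int f\,d\alpha,\tag{3}$$
$$p_j(f)-p_i(f)=\int(\partial_jf-\partial_if)\,dP_{ij}.\tag{4}$$
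It is *positive* if all $P_{ij}\ge0$. Its *mass* is $|P|=\max_{i<j}|P_{ij}|$. Its *cost* $c(P)$, and the *roughness* $V(\sigma)$ of a finite signed measure $\sigma$, are
$$c(P)=\max_j\sup_{\|f\|\le1}\sqrt{x_j}\,|p_j(f)|,\qquad V(\sigma)=\max_j\sup_{\|f\|\le1}\sqrt{x_j}\,\Big|\int\partial_jf\,d\sigma\Big| .$$

A positive transfer from $\delta_{\mathbf 0}$ to $\delta_{\mathbf x}$ supported on $B$ gives an admissible method $A_j=x_jp_j$. Indeed, (3) is completeness, and (4) gives AIM and ASPM. Multiplying a model by a cutoff equal to one near $\Omega$ shows that $K_j\le c(P)\sqrt{x_j}$.

The following rules follow directly from the definition.

- **Sums.** A transfer from $\alpha$ to $\beta$ plus one from $\beta$ to $\beta'$ is a transfer from $\alpha$ to $\beta'$. The family $-P$ is a transfer from $\beta$ to $\alpha$. A mixture of transfers is a transfer between the corresponding mixtures. Cost is subadditive.
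- **Convolution.** For a compactly supported probability measure $\sigma$, the family $\sigma*P$ is a transfer from $\sigma*\alpha$ to $\sigma*\beta$. For all finite signed $\sigma,\sigma'$, with cost defined by the same formula,
$$c(\sigma*P)\le\min\{|\sigma|\,c(P),\ V(\sigma)\,|P|\},\qquad V(\sigma*\sigma')\le V(\sigma)\,|\sigma'|.\tag{5}$$
- **Dilation.** Push all measures forward by $\mathbf y\mapsto\lambda\mathbf y$ and multiply each $P_{ij}$ by $\lambda$. The result is a transfer with the same cost. Mass is multiplied by $\lambda$, and the roughness of the endpoints by $1/\lambda$.
- **Reflection.** Push all measures forward by $\mathbf y\mapsto\mathbf x-\mathbf y$. The result is a transfer from the image of $\beta$ to the image of $\alpha$, with the same cost.

We begin with the tube. Let $\mathbf W$ be uniform on the Euclidean unit ball of $\mathbb R^m$, and put $Z_i=\sqrt{x_i}\,W_i$. Thus $\mathbf Z$ is uniform on the ellipsoid $|\mathbf y|_{\mathbf x}\le1$.

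**Lemma 3.7.** *Let $r\ge0$ be continuous and piecewise linear on $[s,s']$ with $|r'|\le\frac12$, and let $\gamma(t)=t\mathbf x+r(t)\mathbf Z$. Put $\xi_0=0$ and $\xi_i=Z_i/x_i$. The measures defined by*
$$\int g\,dS_{ij}=\int_s^{s'}\mathbb E\big[\big(1+r'(t)(\xi_i+\xi_j)\big)\,g(\gamma(t))\big]\,dt\tag{6}$$
*form a positive transfer $S[s,s']$ from the law of $\gamma(s)$ to the law of $\gamma(s')$. Its mass is $s'-s$, and its cost is at most $2m\int_s^{s'}dt/r(t)$.*

*Proof.* Since $|\xi_i|\le1$ and $\mathbb E\xi_i=0$, the measures are positive and have mass $s'-s$. Since $\gamma_j'=x_j(1+r'\xi_j)$, the chain rule gives (3).

Fix $t$ and $i,j\ge1$, and write $F(\mathbf W)=f(\gamma(t))$. The law of $\mathbf W$ is invariant under rotations of the $(i,j)$ plane, so $\mathbb E[W_i\partial_jF-W_j\partial_iF]=0$. Dividing by $r\sqrt{x_ix_j}$ gives
$$\mathbb E\big[\xi_i\,\partial_jf(\gamma)-\xi_j\,\partial_if(\gamma)\big]=0 ,$$
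which also holds when $r=0$. Therefore
$$\mathbb E\big[(1+r'\xi_j)\partial_jf-(1+r'\xi_i)\partial_if\big]=\mathbb E\big[(1+r'(\xi_i+\xi_j))(\partial_jf-\partial_if)\big].$$
Integrating over $t$ gives (4).

For the cost, we have
$$\sqrt{x_j}\;\mathbb E\big[(1+r'\xi_j)\,\partial_jf(\gamma)\big]=\frac1r\,\mathbb E\big[(1+r'W_j/\sqrt{x_j})\,\partial_jF(\mathbf W)\big].$$
The ratio of surface area to volume of the unit ball is $m$. By the divergence theorem, the right side is at most $(\frac32m+\frac12)\|f\|/r\le2m\|f\|/r$ in absolute value. ∎

The choice $r(t)=\frac12\min(t,1-t)$ already gives an admissible method other than IG. It averages the path attributions along the broken lines from $\mathbf 0$ through $\mathbf x/2+\mathbf Z/4$ to $\mathbf x$. However, $\int dt/r(t)$ diverges at both ends. The next lemma provides a way to leave the baseline at finite cost. Define
$$Q_\lambda=\{\mathbf y\ge\mathbf 0:\ |\mathbf y-s\mathbf x|_{\mathbf x}\le\lambda\text{ for some }s\in[0,\lambda]\}.$$
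These compact sets increase with $\lambda$, and satisfy $Q_\lambda=\lambda Q_1$ and $Q_\lambda+Q_{\lambda'}\subseteq Q_{\lambda+\lambda'}$. Put $T=\log(8m)$ and $L=5m\sqrt T$.

**Lemma 3.8.** *For every $\lambda>0$, there is a positive transfer $J$ from $\delta_{\mathbf 0}$ to a probability measure $\theta$, with $J$ and $\theta$ supported on $Q_\lambda$, such that*
$$|J|\le\lambda,\qquad c(J)\le5L^2,\qquad V(\theta)\le4L^2/\lambda .$$

*Proof.* **Step 1: a stopped jump process.** Let $X_1,\dots,X_m$ be independent compound Poisson processes starting at zero. The process $X_i$ has rate $x_i$, jumps uniform on $[0,1]$, and jump count $N_i(t)$. Put $R=\sqrt{6mT}$ and
$$\tau=T\wedge\inf\{t:\ |X_i(t)-x_it/2|>R\sqrt{x_i}\text{ for some }i\}.$$
Let $\sigma$ be the law of $\mathbf X(\tau)$. Define positive measures by
$$\int g\,dG_{ij}=\mathbb E\int_0^\tau\!\int_0^1\!\int_0^ug\big(\mathbf X(t)+(u-s)\mathbf e_i+s\mathbf e_j\big)\,ds\,du\,dt .$$
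Integrating in $s$ gives
$$p_j(f)=\mathbb E\int_0^\tau\!\int_0^1\big[f(\mathbf X(t)+u\mathbf e_j)-f(\mathbf X(t))\big]\,du\,dt ,$$
and also gives (4). Equation (3) is Dynkin's formula. So $G$ is a positive transfer from $\delta_{\mathbf 0}$ to $\sigma$, with $|G|\le T/2\le L$.

Before time $\tau$ we have $|X_i(t)-x_it/2|\le R\sqrt{x_i}$, and one further jump adds at most $1\le\sqrt{x_i}$. Since $\sqrt m(R+1)\le L$, both $G$ and $\sigma$ are supported on $Q_L$.

**Step 2: its cost.** Let $q_s(f)$ be the expression for $p_j(f)$ with $\tau$ replaced by a fixed time $s\le T$. The Poisson identity
$$\mathbb P(N_j(t)=n-1)=\frac{n}{x_jt}\,\mathbb P(N_j(t)=n)$$
gives
$$q_s(f)=\int_0^s\mathbb E\Big[f(\mathbf X(t))\Big(\frac{N_j(t)}{x_jt}-1\Big)\Big]dt .$$
By Cauchy–Schwarz, $|q_s(f)|\le\|f\|\int_0^s(x_jt)^{-1/2}dt\le2\sqrt{T/x_j}\,\|f\|$. The strong Markov property gives
$$p_j(f)=q_T(f)-\mathbb E\,q_{T-\tau}\big(f(\mathbf X(\tau)+\cdot)\big).$$
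Hence $c(G)\le4\sqrt T\le L$.

**Step 3: most of $\sigma$ is smooth.** Let $\sigma'$ be the law of $\mathbf X(T)$ restricted, without normalization, to the event that all $N_i(T)\ge1$. Put $\sigma''=\sigma-\sigma'$. Since $\operatorname{Var}X_i(T)=x_iT/3$, Kolmogorov's maximal inequality gives $\mathbb P(\tau<T)\le mT/(3R^2)=1/18$. Hence
$$|\sigma''|\le2\,\mathbb P(\tau<T)+me^{-T}\le\tfrac19+\tfrac18\le\tfrac14 .$$

A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [8, Lemma 5.5]. The density of a sum of $n$ uniform variables is log-concave. It is therefore unimodal with maximum at most $\sqrt{12/n}$, and its distributional derivative has total variation at most $2\sqrt{12/n}$. Since $\sigma'$ is a product of subprobability measures,
$$V(\sigma')\le\max_i2\sqrt{12x_i}\;\mathbb E\big[N_i(T)^{-1/2};\,N_i(T)\ge1\big]\le\max_i2\sqrt{12x_i}\,\Big(\mathbb E\frac2{N_i(T)+1}\Big)^{1/2}.$$
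As $\mathbb E[1/(N_i(T)+1)]\le1/(x_iT)$, we obtain $V(\sigma')\le2\sqrt{24/T}\le L$.

**Step 4: iteration.** Let $G_n,\sigma_n,\sigma_n',\sigma_n''$ be the dilations of these objects by $2^{-n}$. Put $\pi_0=\delta_{\mathbf 0}$ and $\pi_{n+1}=\pi_n*\sigma_n$. The measure $\pi_n$ is the law of a partial sum of a convergent random series, so it converges weakly to some $\theta$. Then
$$J=\sum_{n\ge0}\pi_n*G_n$$
is a positive transfer from $\delta_{\mathbf 0}$ to $\theta$. It has mass at most $2L$, and both $J$ and $\theta$ are supported on $Q_{2L}$.

Split $\pi_n=\pi_n'+\pi_n''$ by setting $\pi_0'=0$, $\pi_0''=\delta_{\mathbf 0}$ and
$$\pi'_{n+1}=\pi_n'*\sigma_n+\pi_n''*\sigma_n',\qquad\pi''_{n+1}=\pi_n''*\sigma_n'' .$$
Then $|\pi_n''|\le4^{-n}$, and (5) gives $V(\pi_n')\le\sum_{l<n}4^{-l}2^lL\le2L$. Passing to the limit against each test function gives $V(\theta)\le2L$. Using (5) again,
$$c(J)\le\sum_{n\ge0}\big(2L\cdot2^{-n}L+4^{-n}L\big)\le5L^2 .$$
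A final dilation by $\lambda/(2L)$ proves the lemma. ∎

*Proof of Theorem 3.5.* For $k\ge1$, put
$$r_k=\frac{1-2^{-k}}8,\qquad\lambda_k=2^{-k-m-4},\qquad t_k=\frac14+2^{-k-2},\qquad I_k=[t_{k+1},t_k].$$
Let $S^k$ be the transfer of Lemma 3.7 with $r(t)=r_k\min(4t,1)$. For $t\ge1/4$, let $\mu_{k,t}$ be the law of $t\mathbf x+r_k\mathbf Z$. Let $J^k$ and $\theta_k$ be given by Lemma 3.8 with $\lambda=\lambda_k$. For $u\in I_k$, define
$$P^{k,u}=J^k+\theta_k*S^k[0,u]-\mu_{k,u}*J^k+S^k[u,\tfrac12].\tag{7}$$
The four terms are transfers along the chain
$$\delta_{\mathbf 0}\to\theta_k\to\theta_k*\mu_{k,u}\to\mu_{k,u}\to\mu_{k,1/2}.$$
Their masses are uniformly bounded, so we may form the mixture
$$P=\sum_{k\ge1}2^{-k}\,\frac1{|I_k|}\int_{I_k}P^{k,u}\,du .$$
It is a transfer from $\delta_{\mathbf 0}$ to $\mu=\sum_k2^{-k}\mu_{k,1/2}$.

**Support.** For $t\le1/2$, we have $r(t)\le\min(t/2,1/8)$. As $|Z_i|\le\sqrt{x_i}\le x_i$, this gives $0\le\gamma_i(t)\le\frac58x_i$. Points of $Q_{\lambda_k}$ satisfy $0\le y_i\le2\lambda_kx_i$. Hence every term of (7) is supported on $B$.

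**Cost.** The first and third terms of (7) each cost at most $5L^2$. By (5),
$$c\big(\theta_k*S^k[0,\lambda_k]\big)\le V(\theta_k)\,\lambda_k\le4L^2 .$$
Since $r(t)\ge t/8$ on $[0,\frac12]$, the remaining parts together cost at most $16m\log(1/\lambda_k)$. Therefore
$$c(P)\le\sum_k2^{-k}\big(14L^2+16m(k+m+4)\big)=O(m^2\log m).$$

**Positivity.** Fix $i<j$. Only the third term of (7) is negative. Since $|I_k|=2^{-k-3}$, its contribution to $P_{ij}$ at level $k$ is $-H_k$, where
$$H_k=8\int_{I_k}\mu_{k,u}*J^k_{ij}\,du .$$
We compare it with
$$M_k=\int_{t_{k+1}}^{1/2}\mu_{k+1,t}\,dt .$$

Take $\mathbf y\in Q_{\lambda_k}$, and write $\mathbf y=s\mathbf x+\mathbf z$ with $0\le s\le\lambda_k$ and $|\mathbf z|_{\mathbf x}\le\lambda_k$. Since $\lambda_k\le r_{k+1}-r_k$, the ellipsoid supporting $\delta_{\mathbf y}*\mu_{k,u}$ lies inside the one supporting $\mu_{k+1,u+s}$. Both measures are uniform and $r_{k+1}\le2r_k$, so
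$$\delta_{\mathbf y}*\mu_{k,u}\le2^m\mu_{k+1,u+s}.$$
For $u\in I_k$ we have $u+s\in[t_{k+1},\frac12]$. Integrating over $u$, and then over $\mathbf y$ against $J^k_{ij}$, gives
$$H_k\le8\cdot2^m\lambda_kM_k=2^{-k-1}M_k .$$

On the other hand, $r'=0$ after time $1/4$. So (6) gives $S^{k+1}_{ij}[u,\frac12]\ge M_k$ for every $u\in I_{k+1}$. The fourth term of (7) at level $k+1$ thus contributes at least $2^{-k-1}M_k$. The negative term at each level is absorbed by the next level, and $P$ is positive.

**Completion.** The measure $\mu$ is invariant under $\mathbf y\mapsto\mathbf x-\mathbf y$. Hence $P$ plus its reflection is a positive transfer from $\delta_{\mathbf 0}$ to $\delta_{\mathbf x}$, supported on $B$. The resulting admissible method has $K_i\le2c(P)\sqrt{x_i}$, which is the claim for $i\ge2$. For $i=1$, completeness gives
$$K_1\le2+\sum_{i\ge2}K_i\le2+2m\,c(P)\sqrt{x_2}.\qquad∎$$

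Finite amplification removes the need for differentiability, and even for continuity.

**Corollary 3.9.** *The method of Theorem 3.5 has the form $A_i(f)=\int f\,d\alpha_i$ for finite signed measures $\alpha_i$ on $B$. On all bounded Borel models, this formula is linear and complete, preserves AIM and ASPM, and obeys the same amplification bounds.*

*Proof.* The Riesz theorem gives the measures, with $|\alpha_i|=K_i$ and $\sum_i\alpha_i=\delta_{\mathbf x}-\delta_{\mathbf 0}$. It remains to check the two monotonicity axioms.

For AIM, let $\eta=\alpha_i$ and $\mathbf v=\mathbf e_i$. For ASPM, let $\eta=\alpha_i/x_i-\alpha_j/x_j$ and $\mathbf v=\mathbf e_i-\mathbf e_j$. By (4), $\int f\,d\eta\ge0$ for every smooth $f$ that is nondecreasing along $\mathbf v$.

Use coordinates $\mathbf z\in\mathbf v^\perp$ and $s=\mathbf y\cdot\mathbf v$. Testing with $\pm g(\mathbf z)$ shows that the positive and negative parts $\eta^+$ and $\eta^-$ have the same $\mathbf z$-marginal. Next test with $g(\mathbf z)h(s)$, where $g\ge0$ and $h$ is nondecreasing, and let $h$ approximate the indicators of half-lines with rational endpoints. For almost every $\mathbf z$, the conditional law of $s$ under $\eta^+$ then stochastically dominates that under $\eta^-$. Integrating over $\mathbf z$ gives $\int f\,d\eta\ge0$ for every bounded Borel $f$ that is nondecreasing along $\mathbf v$. ∎

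**Remark 3.10.** In practice, ASPM may be required only within one group of features measured in the same unit, such as past dues. The square-root law then holds with $\mathbf x$ restricted to that group. For the lower bound, consider models that use only the group. For the upper bound, first move the other features one at a time, credit each with its increment, and then apply Theorem 3.5 to the group. This construction also allows the other features to lie at or below their baselines.

### 3.4 Finitely Many Evaluations

BShap evaluates the model at finitely many points. We say that a method *uses $n$ evaluations* if there is a fixed set $E\subset\Omega$ of $n$ points such that $\mathbf A(f)$ depends only on $f|_E$.

Under ASPM, such methods meet an arithmetic obstruction. It parallels Dehn's theorem [3] that a rectangle tiled by finitely many squares has a rational aspect ratio. We borrow the idea of using additive functions from the standard proof of that theorem.

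**Theorem 3.11.** *Suppose an admissible method uses $n$ evaluations. Then $x_i/x_j$ is rational for all $i<j$. If $x_i/x_j=a/b$ in lowest terms, then*
$$n\ge\max\Big\{\frac a{2b},\ 2\log_5a\Big\}.$$

*Proof.* Completeness forces $\mathbf 0,\mathbf x\in E$. Let $U=\{y_i,\ y_j,\ y_i+y_j:\mathbf y\in E\}$. Consider the following linear system for $\varphi:U\to\mathbb R$:
$$\varphi(y_i+y_j)=\varphi(y_i)+\varphi(y_j),\qquad\mathbf y\in E.\tag{8}$$
Any solution has $\varphi(0)=0$ and can be extended to a polynomial. The models $\varphi(y_i+y_j)$ and $\varphi(y_i)+\varphi(y_j)$ agree on $E$, so they have the same attributions. The first has $p_i=p_j$ by Lemma 3.1(b). The second has $p_i=\varphi(x_i)/x_i$ and $p_j=\varphi(x_j)/x_j$ by Lemma 3.1(a). Thus every solution satisfies
$$\varphi(x_i)/x_i=\varphi(x_j)/x_j .$$

System (8) has $n$ integer rows, each of Euclidean norm at most $\sqrt5$. By Cramer's rule and Hadamard's inequality, its solution space is spanned by integer vectors whose entries are at most $5^{n/2}$ in absolute value. The identity map is a solution, so one of these vectors has $\varphi(x_j)\ne0$. For that vector, $x_i/x_j=\varphi(x_i)/\varphi(x_j)$. Hence the ratio is rational and $a\le5^{n/2}$.

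For the other bound, let $\psi(s)=\prod_{\mathbf z\in E}(s-z_i)^2$. The model $\psi(y_i)y_j$ vanishes on $E$, so $\int\psi(y_i)\,d\nu_j=0$. Thus $y_i$ takes at most $n$ values under $\nu_j$. By Lemma 3.1, a uniform point of $[0,x_i]$ is almost surely within $x_j$ of one of these values. Therefore $2nx_j\ge x_i$. ∎

For the converse, we use a theorem of Kenyon [7, Theorem 1]. There is a universal constant $C$ such that, for coprime $a\ge b$, an $a\times b$ rectangle can be tiled by at most $a/b+C\log b$ squares.

**Theorem 3.12.** *If all ratios $x_i/x_j$ are rational, some admissible method uses finitely many evaluations. If $m=2$ and $x_1/x_2=a/b$ in lowest terms, some admissible method uses at most $2a/b+2C\log b+2$ evaluations.*

*Proof.* For the first statement, take the discrete Aumann–Shapley method. It is linear and complete, and it preserves AIM because Shapley values average marginal contributions. The difference between the Shapley values of two players $k,l$ is a positive combination of the numbers $v(S\cup k)-v(S\cup l)$, over coalitions $S$ containing neither. If $k$ is a unit of a feature that is strongly monotonic over the feature of $l$, these numbers are nonnegative. This gives ASPM.

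For $m=2$, tile $B$ by squares. Let $s_q$ be the side of square $q$, and let $\mathrm{SE}_q$ and $\mathrm{NW}_q$ be its lower right and upper left corners. Put
$$\Delta=f(\mathbf x)-f(\mathbf 0),\qquad D=\sum_qs_q\big[f(\mathrm{SE}_q)-f(\mathrm{NW}_q)\big],$$
$$A_1=\frac{x_1\Delta+D}{x_1+x_2},\qquad A_2=\frac{x_2\Delta-D}{x_1+x_2}.\tag{9}$$
This method is linear and complete. We have $p_1-p_2=D/(x_1x_2)$ and $\mathrm{SE}_q-\mathrm{NW}_q=s_q(\mathbf e_1-\mathbf e_2)$, so it preserves ASPM.

Suppose $f$ is individually monotonic in $y_1$. Then $s_qf(\mathrm{SE}_q)$ is at least the integral of $f$ over the bottom side of $q$, and $s_qf(\mathrm{NW}_q)$ is at most the integral over its top side. The interior sides cancel, leaving
$$D\ge\int_0^{x_1}\big[f(s,0)-f(s,x_2)\big]\,ds\ge-x_1\Delta .$$
Hence $A_1\ge0$. The argument for the second feature is symmetric.

The method evaluates $f$ at $\mathbf 0$, at $\mathbf x$, and at two corners of each square. Kenyon's tiling gives the stated count. ∎

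When $x_1=x_2$ and a single square is used, formula (9) is exactly BShap.

## 4 Worked Examples

### 4.1 Two features

Chen [2] shows that BShap violates ASPM for $f=\log(1+10y_1+9y_2)$ at $\mathbf x=(4,1)$. Formula (9) with four unit squares restores the ranking without derivatives.

| Method | Attributions | Unit attributions |
|---|---|---|
| BShap | $(2.66,\ 1.25)$ | $(0.67,\ 1.25)$ |
| IG | $(3.19,\ 0.72)$ | $(0.80,\ 0.72)$ |
| Formula (9) | $(3.17,\ 0.74)$ | $(0.79,\ 0.74)$ |

The savings grow with the explicand. The box for $\mathbf x=(987,610)$ is tiled by fifteen Fibonacci squares, so (9) needs at most $32$ evaluations. The grid of the discrete Aumann–Shapley method has $603{,}668$ points.

For an irrational ratio, we may instead use (9) with
$$D=\int_0^{x_2}\big[f(x_1,s)-f(0,s)\big]\,ds-\int_0^{x_1}\big[f(s,x_2)-f(s,0)\big]\,ds .$$
For smooth models, $D=\int_B(\partial_1f-\partial_2f)$, so ASPM holds. If $f$ is individually monotonic in $y_1$, the first integral is nonnegative and the second is at most $x_1\Delta$. This and the symmetric statement give AIM. The amplification is at most $4$.

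Consider the yes-or-no decision $f=\mathbf 1\{10y_1+9y_2\ge5\}$ at $\mathbf x=(\pi,1)$. The IG formula returns $(0,0)$ and fails completeness. BShap returns $(\frac12,\frac12)$ and fails ASPM. The formula above has $D=1/18$ and returns approximately $(0.772,0.228)$, which satisfies both.

### 4.2 Three features

Suppose two past-due balances of different ages are each $10{,}000$ dollars. BShap is admissible at this explicand and has amplification $2$. Now add a third balance of one dollar. By Theorem 3.4, every admissible method has amplification above $16$ for the first two features. This is witnessed by models that ignore the third balance.

For such lattice explicands, the upper bound is elementary. Let $\mathbf x=d\mathbf n$, and let $X_l\sim\mathrm{Bin}(n_l,t)$ be independent. Owen's multilinear formula [12] writes the discrete Aumann–Shapley attribution as
$$A_i(f)=\int_0^1\frac{\mathbb E\big[f(d\mathbf X)(X_i-n_it)\big]}{t(1-t)}\,dt .$$
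Cauchy–Schwarz gives $K_i\le\pi\sqrt{x_i/d}$. When $d=x_m$ and $i\ge2$, this matches Theorem 3.4 up to an absolute constant.

This bound deteriorates at explicands such as $(N+2,N+1,N)$ for large $N$, and the method is undefined at $(\sqrt3,\sqrt2,1)$. In both cases, Theorem 3.5 gives amplification bounded by an absolute constant.

## 5 Conclusion

Strong pairwise monotonicity can be preserved without gradients. For a fixed number of features, the best amplification of an admissible method is of order $\sqrt{x_2/x_m}$. It is bounded for two features, but with three or more it diverges as one feature approaches its baseline. Requiring independence of unused features leaves only IG, and requiring finitely many evaluations forces rational ratios.

Several questions remain open. (1) Our upper and lower bounds differ by a factor polynomial in $m$, and the true dependence on $m$ is unknown. (2) We determined the order of the least number of evaluations only for two features. (3) At the zero baseline, the weak pairwise axiom of [2] applies only when two coordinates of $\mathbf x$ are equal. We have not shown that the method of Theorem 3.5 preserves it at those explicands.
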